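\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\br}{[\underline\eta,\overline\eta]}

\title{\bf Asymptotic Validity of Calibrated Gibbs\\
Tolerance Intervals from Binomial Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tolerance interval should capture a stated fraction of a population with a
stated confidence. Pourmohamad, Richardson and Sans\'o build such intervals
from a Gibbs posterior with the check loss, and show that calibrating the
learning rate gives nominal coverage in large samples. We give a short,
elementary proof of both their one-sided and two-sided theorems. The derivative
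of the cumulative loss is a shifted binomial count that increases with its
argument. Its mean and variance identify the limit of the posterior, and its
values at three points control the tails, for all admissible learning rates at
once. The proof needs no sample quantiles and no locally uniform expansion of
the loss, and it quotes no Laplace or Bernstein--von Mises theorem. It covers
proper and improper priors and gives the limiting learning rate under each
coverage criterion.
\end{abstract}

\section{Introduction}

Tolerance intervals are used when the question is where most of a population
lies, as in manufacturing or exposure monitoring \citep{km}. The classical
distribution-free solution takes order statistics as endpoints \citep{wilks}.
\citet{prs} instead read the endpoints from a Gibbs posterior \citep{bhw} based
on the check loss \citep{kb}, and tune its learning rate until the estimated
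coverage is nominal, following \citet{sm}. Their two theorems state that the
tuned rate converges and that the resulting one-sided and two-sided intervals
are asymptotically valid.

Their proof passes through the sample quantile. It expands the loss uniformly
on local neighborhoods with the identity of \citet{knight}, re-centers at the
root-$n$ consistent sample quantile, invokes a Laplace approximation, and
applies the central limit theorem for quantiles. Written in full, this route
must also control the posterior tails, the posterior mean, and the effect of a
data-dependent rate. General results for convex losses address these points.
\citet[Theorem~4.2]{hp} treat the posterior mean by dominated convergence,
after a lemma giving uniform convergence of convex processes and another
locating their minimizers. \citet[Theorem~2]{brunel} obtains a normal
approximation for log-concave priors, again from a uniform convergence lemma.
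\citet[Theorem~1 and Corollary~2]{tanaka} gives, for bounded priors, an
approximation about the empirical minimizer that is uniform in the rate, and
deduces coverage of credible intervals at an estimated rate.

For the check loss much less is needed, because the derivative of the
cumulative loss is $n\{F_n(q)-\tau\}$, with $F_n$ the empirical distribution
function. This function is monotone, so three of its values give an integrable
envelope for the whole posterior kernel. Under that envelope we can take
expectations inside the posterior integral. The only estimate then required is
the mean and variance of a single binomial variable, and the learning rate
drops out of the error bound.

In this paper we prove both theorems in this way. Several ingredients are
borrowed. The binomial estimate is the one in the proof of the Bahadur
representation by \citet{ghosh}. Dominating a posterior by convexity is an idea
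we take from \citet{hp}, whose argument is the closest to ours. Localizing at
the true parameter and centering by the score are classical \citep{ih} and are
also used by \citet{brunel}. The normal limit itself is not new. Our
contribution is the shorter path to it and from it to coverage.

Sections~\ref{sec:ti} and~\ref{sec:gibbs} define the coverage criteria and the
intervals. Section~\ref{sec:cal} states the assumptions and theorems, and
Section~\ref{sec:disc} compares the proofs. The complete proofs form the
Supplementary Material, which follows the references.

\section{Tolerance Intervals and Their Coverage Criteria}\label{sec:ti}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with distribution function $F$, and write
$Q_\tau=\inf\{y:F(y)\ge\tau\}$. Fix a content $P\in(0,1)$ and a confidence
level $1-\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution
function and $z=\Phi^{-1}(1-\alpha)$.

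\subsection{One-Sided Bounds}
Here there is one level, $\tau=\tau_U=P$. An upper bound $U$ \emph{succeeds} if
$Q_\tau\le U$.

\subsection{Two-Sided Intervals}
Here there are two levels $0<\tau_L<\tau_U<1$ with $\tau_U-\tau_L=P$. For an
interval $[L,U]$, \emph{quantile-defined success} is the event
$\{L\le Q_{\tau_L},\,U\ge Q_{\tau_U}\}$, and \emph{content-defined success} is
the event $\{F(U)-F(L)\ge P\}$.

To treat the cases together, let $d\in\{1,2\}$ be the number of levels and let
$j$ range over $\{U\}$ or $\{L,U\}$. Put $Q_j=Q_{\tau_j}$ and
$Q=(Q_j)\in\mathbb R^d$, and write $|t|=\sum_j|t_j|$ for $t\in\mathbb R^d$.

\section{Gibbs Posteriors for Quantiles}\label{sec:gibbs}

\subsection{The Check-Loss Posterior}
Let $\rho_\tau(r)=r(\tau-\mathbb I\{r<0\})$. Given a possibly improper prior
density $\pi_0$ on $\mathbb R^d$ and a learning rate $\eta>0$, the Gibbs
posterior is
\begin{equation}\label{eq:post}
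\pi_\eta(q\mid Y_{1:n})\propto
\exp\Big\{-\eta\sum_j\sum_{i=1}^n\rho_{\tau_j}(Y_i-q_j)\Big\}\,\pi_0(q).
\end{equation}
The constraint $q_L<q_U$, if wanted, is an indicator factor in $\pi_0$.

\subsection{Construction of the Tolerance Limits}
In the one-sided case, $U_n(\eta)$ is the posterior $(1-\alpha)$-quantile of
$q$. In the two-sided case, \citet{prs} use the symmetry rule of
\citet{wolfinger} and \citet[Chapter~11]{km}. With $\bar\mu$ the posterior mean
of $(q_L+q_U)/2$, the limit $U_n(\eta)$ is the posterior $(1-\alpha)$-quantile
of $U^*=\max\{q_U,\,2\bar\mu-q_L\}$, and $L_n(\eta)=2\bar\mu-U_n(\eta)$.

\section{Calibration of the Learning Rate}\label{sec:cal}

\subsection{Regularity Conditions}
Choose one of the three success criteria. Let $C_n(\eta)$ be the probability of
success at a fixed rate $\eta$, and let $\widehat C_n(\eta)$ be an estimate of
it. We assume the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
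\item $F$ has a derivative $f_j>0$ at each $Q_j$.
\item $\pi_0$ is continuous and positive at $Q$, and \eqref{eq:post} is proper
for at least one sample and one rate.
\item The calibrated rate $\hat\eta_n$ lies in a fixed bracket
$\br\subset(0,\infty)$ and satisfies
$\widehat C_n(\hat\eta_n)=1-\alpha+o_p(1)$.
\item $\sup_{\eta\in\br}|\widehat C_n(\eta)-C_n(\eta)|\pto0$.
\end{enumerate}
These are no stronger than the conditions of \citet{prs}. Their density,
continuous and positive at $Q_j$, gives (A1) with $f_j=f(Q_j)$. In (A2) and
(A3) we have spelled out what their statements presuppose: the posterior exists,
and the calibrated rate solves the calibration equation at least approximately.
One may instead define $\hat\eta_n$ to minimize $|\widehat C_n-(1-\alpha)|$
over a bracket containing the target $\eta^\star$. Then (A3) follows from (A4)
and \eqref{eq:unif} below.

No further tail condition on the prior is needed. Since
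$\rho_\tau(y-q)\le|y|+|q|$, (A2) implies
\begin{equation}\label{eq:prior}
\int e^{-a|q|}\pi_0(q)\,dq<\infty\qquad\text{for some }a>0.
\end{equation}
Since also $\rho_\tau(y-q)\ge\min(\tau,1-\tau)(|q|-|y|)$, for all large $n$ the
posterior is proper and has a finite mean, whatever the sample and the rate in
the bracket. We consider only such $n$.

\subsection{One-Sided Calibration}

\begin{theorem}[One-sided validity; Theorem~1 of \citealp{prs}]\label{thm:one}
Under {\rm(A1)--(A4)},
\[
\Pr\{Q_\tau\le U_n(\hat\eta_n)\}\to1-\alpha .
\]
If $\alpha\ne1/2$, the limit of $C_n$ equals $1-\alpha$ at exactly one rate,
\[
\eta^\star=\frac{F'(Q_\tau)}{\tau(1-\tau)},
\]
and $\hat\eta_n\pto\eta^\star$.
\end{theorem}

\noindent The proof is in Section~\ref{sec:p1}. The exclusion of $\alpha=1/2$
from the second claim is tacit in the original and cannot be avoided. At that
level $C_n\to1/2$ uniformly, so with $\widehat C_n\equiv1/2$ every sequence in
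the bracket satisfies (A3) and (A4).

\subsection{Two-Sided Calibration}
Let $Z=(Z_j)$ be centered normal with
$\operatorname{Cov}(Z_j,Z_k)=\min(\tau_j,\tau_k)-\tau_j\tau_k$.

\begin{theorem}[Two-sided validity; Theorem~2 of \citealp{prs}]\label{thm:two}
Under {\rm(A1)--(A4)}, for either quantile-defined or content-defined success,
the limit of $C_n$ equals $1-\alpha$ at exactly one rate $\eta^\star$, and
\[
\hat\eta_n\pto\eta^\star,\qquad
\Pr(\text{success at }\hat\eta_n)\to1-\alpha .
\]
Explicitly, $\eta^\star=(m/v)^2$, where
$\Phi(m\sqrt{f_L})\,\Phi(m\sqrt{f_U})=1-\alpha$ and $v$ is the
$(1-\alpha)$-quantile of
\begin{equation}\label{eq:V}
V=\max\Big\{-\frac{Z_L}{f_L},\frac{Z_U}{f_U}\Big\}\ \ \text{(quantile-defined)},
\qquad
V=\frac{Z_U-Z_L}{f_L+f_U}\ \ \text{(content-defined)}.
\end{equation}
\end{theorem}

\noindent The proof is in Section~\ref{sec:p2}. In the content-defined case,
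$v=z\sqrt{P(1-P)}/(f_L+f_U)$.

\section{Discussion}\label{sec:disc}

Three parts of the earlier route disappear. First, the loss is never minimized,
so the consistency, rate and joint limit law of sample quantiles are not needed,
and nothing is re-centered at them. Second, the loss is approximated at one
point at a time, in expectation, so no convexity lemma or maximal inequality is
needed. Third, the error bound does not involve the learning rate, so
data-dependent rates need no separate argument. The same bound covers the
posterior mean in the symmetry rule. The only limit theorems we quote are the
central limit theorem for bounded i.i.d.\ vectors, dominated convergence, and
the basic facts on convergence in distribution (continuous mapping, Slutsky's
lemma, and uniform convergence to a continuous distribution function).

As in \citet{prs}, posterior quantiles are exact and the consistency of
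$\widehat C_n$ is a hypothesis. We do not study the stochastic approximation
algorithm used to find $\hat\eta_n$, or coverage in small samples.

\begin{thebibliography}{99}
\bibitem[Bissiri et~al.(2016)]{bhw}
Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework
for updating belief distributions. \emph{J. R. Stat. Soc. B}, 78:1103--1130.

\bibitem[Brunel(2026)]{brunel}
Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors.
arXiv:2602.10256.

\bibitem[Ghosh(1971)]{ghosh}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and
an application. \emph{Ann. Math. Statist.}, 42:1957--1961.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex
processes. Preprint, available as arXiv:1107.3806.

\bibitem[Ibragimov and Has'minskii(1981)]{ih}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation:
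Asymptotic Theory}. Springer.

\bibitem[Knight(1998)]{knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under
general conditions. \emph{Ann. Statist.}, 26:755--770.

\bibitem[Koenker and Bassett(1978)]{kb}
Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica},
46:33--50.

\bibitem[Krishnamoorthy and Mathew(2009)]{km}
Krishnamoorthy, K. and Mathew, T. (2009). \emph{Statistical Tolerance Regions:
Theory, Applications, and Computation}. Wiley.

\bibitem[Pourmohamad et~al.(2026)]{prs}
Pourmohamad, T., Richardson, R., and Sans\'o, B. (2026). Calibrated Bayesian
nonparametric tolerance intervals. arXiv:2603.10924.

\bibitem[Syring and Martin(2019)]{sm}
Syring, N. and Martin, R. (2019). Calibrating general posterior credible
regions. \emph{Biometrika}, 106:479--486.

\bibitem[Tanaka(2026)]{tanaka}
Tanaka, M. (2026). Learning rate selection for generalized posteriors via
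infinitesimal-jackknife variance matching. arXiv:2610.39684.

\bibitem[Wilks(1941)]{wilks}
Wilks, S.~S. (1941). Determination of sample sizes for setting tolerance
limits. \emph{Ann. Math. Statist.}, 12:91--96.

\bibitem[Wolfinger(1998)]{wolfinger}
Wolfinger, R.~D. (1998). Tolerance intervals for variance component models
using Bayesian simulation. \emph{J. Qual. Technol.}, 30:18--32.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Proofs of Asymptotic Validity}

Throughout, $\eta_n$ is an arbitrary sequence of random variables in $\br$,
which may depend on the data in any way. Suppressing $n$, define
\[
S_j(s)=\sqrt n\,\{F_n(Q_j+s/\sqrt n)-\tau_j\},\qquad
W_j=S_j(0),\qquad X_j=-W_j/f_j .
\]
By (A1), $F(Q_j)=\tau_j$. Hence $\E|W_j|\le1/2$, and $W\Rightarrow Z$ by the
central limit theorem. Up to sign, $\sqrt n\{S_j(s)-W_j\}$ is binomial with $n$
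trials and success probability $p=|F(Q_j+s/\sqrt n)-\tau_j|$. So $S_j(s)-W_j$
has variance at most $p$ and mean $\sqrt n\{F(Q_j+s/\sqrt n)-\tau_j\}$, and
(A1) gives
\begin{equation}\label{eq:bin}
\E|S_j(s)-W_j-f_js|\to0\qquad\text{uniformly for bounded }s.
\end{equation}

\subsection{The Posterior}

\begin{lemma}\label{lem:post}
Let $p_n$ be the posterior density of $T=\sqrt n(q-Q)$ at rate $\eta_n$, and
let $\varphi_n$ be the density of
$N\big(X,\operatorname{diag}\{1/(\eta_nf_j)\}\big)$. Then
$\int(1+|t|)\,|p_n(t)-\varphi_n(t)|\,dt\pto0$.
\end{lemma}

\begin{proof}
The piecewise linear function $x\mapsto\sum_i\rho_\tau(Y_i-x)$ has slope
$n\{F_n(x)-\tau\}$. So, scaling the prior to have $\pi_0(Q)=1$, the densities
$p_n$ and $\varphi_n$ are proportional to
\[
k(t)=e^{-\eta_nA(t)}\,\pi_0(Q+t/\sqrt n)\qquad\text{and}\qquad
g(t)=e^{-\eta_nB(t)},
\]
where
\[
A(t)=\sum_j\int_0^{t_j}S_j(s)\,ds,\qquad
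B(t)=\sum_j\int_0^{t_j}(W_j+f_js)\,ds .
\]
By \eqref{eq:bin}, $\E|A(t)-B(t)|\to0$ for each $t$. We first show that
$I_n=\int(1+|t|)|k-g|\,dt\pto0$.

\emph{Envelope.} Fix $M>0$, put $\gamma_j=f_jM/2$, and let $E_n$ be the event
that
\[
|S_j(s)-f_js|\le\gamma_j\qquad\text{for }s\in\{-M,0,M\}\text{ and each }j.
\]
By \eqref{eq:bin} and Markov's inequality,
$\Pr(E_n^c)\le\sum_j3/(f_jM)+o(1)$. On $E_n$, both $h(s)=S_j(s)$ and
$h(s)=W_j+f_js$ are nondecreasing with $h(-M)\le-\gamma_j$,
$|h(0)|\le\gamma_j$ and $h(M)\ge\gamma_j$. Therefore
$\int_0^xh\ge\gamma_j(|x|-2M)$ for every real $x$. As $\eta_n\in\br$, there are
constants $K,c>0$, not depending on $n$, such that on $E_n$
\[
(1+|t|)\max\{e^{-\eta_nA(t)},e^{-\eta_nB(t)}\}\le Ke^{-c|t|}
\qquad\text{for all }t.
\]

\emph{Expectation.} Using
$|e^{-x}-e^{-y}|\le\max(e^{-x},e^{-y})\min(1,|x-y|)$ and Tonelli's theorem,
\[
\E[I_n\mathbb I_{E_n}]\le K\int e^{-c|t|}
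\Big[\min\{1,\overline\eta\,\E|A(t)-B(t)|\}+|\pi_0(Q+t/\sqrt n)-1|\Big]dt .
\]
The first term tends to $0$ by dominated convergence. For the second, given
$\varepsilon>0$, choose $\delta>0$ with $|\pi_0(Q+u)-1|\le\varepsilon$ for
$|u|\le\delta$. Splitting at $|t|=\delta\sqrt n$ bounds its integral, once
$c\sqrt n>a$, by
\[
\varepsilon\int e^{-c|t|}dt
+n^{d/2}e^{-(c\sqrt n-a)\delta}\int e^{-a|u|}\,|\pi_0(Q+u)-1|\,du ,
\]
and the last integral is finite by \eqref{eq:prior}. Thus
$\E[I_n\mathbb I_{E_n}]\to0$. Since $M$ is arbitrary, $I_n\pto0$.

\emph{Normalization.} Completing the square gives
$\int g\ge\prod_j\{2\pi/(\overline\eta f_j)\}^{1/2}$, and
$|\int k-\int g|\le I_n$. Since $X=O_p(1)$,
\[
\int(1+|t|)|p_n-\varphi_n|\,dt
\le\frac{I_n}{\int k}\Big\{1+\int(1+|t|)\varphi_n\,dt\Big\}\pto0 .\qedhere
\]
\end{proof}

\subsection{The Calibrated Rate}

\begin{lemma}\label{lem:cal}
Let $m$ be a constant, $G$ a continuous, strictly increasing distribution
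function, and $v=G^{-1}(1-\alpha)$. Suppose that, for every sequence $\eta_n$,
success at $\eta_n$ is an event $\{V_n\le m/\sqrt{\eta_n}\}$ for some
$V_n\Rightarrow G$. Then
\begin{equation}\label{eq:unif}
\sup_{\eta\in\br}|C_n(\eta)-G(m/\sqrt\eta)|\to0 .
\end{equation}
Under {\rm(A3)} and {\rm(A4)}, moreover, $m/\sqrt{\hat\eta_n}\pto v$ and
$\Pr(\text{success at }\hat\eta_n)\to1-\alpha$. If also $m\ne0$, then
$\hat\eta_n\pto(m/v)^2$, the only root of $G(m/\sqrt\eta)=1-\alpha$.
\end{lemma}

\begin{proof}
Take nonrandom $\eta_n$ attaining the supremum to within $1/n$. As $G$ is
continuous, the distribution function of $V_n$ converges to it uniformly, which
gives \eqref{eq:unif}. With (A3) and (A4) this yields
$G(m/\sqrt{\hat\eta_n})\pto1-\alpha$, so $m/\sqrt{\hat\eta_n}\pto v$. Now take
$\eta_n=\hat\eta_n$. By Slutsky's lemma,
$\Pr\{V_n\le m/\sqrt{\hat\eta_n}\}\to G(v)=1-\alpha$. If $m\ne0$, then
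$\hat\eta_n\le\overline\eta$ forces $v$ to be nonzero with the sign of $m$, and
the last claim follows.
\end{proof}

\subsection{The One-Sided Bound}\label{sec:p1}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Drop the index $j$. Under $\varphi_n$, the variable $\sqrt{\eta_n}(T-X)$ has
the fixed distribution function $H(x)=\Phi(x\sqrt f)$, which is strictly
increasing and equals $1-\alpha$ at $m=z/\sqrt f$. By Lemma~\ref{lem:post}, its
posterior distribution function converges to $H$ in probability at each point.
Evaluating at $m\pm\varepsilon$ shows that its posterior $(1-\alpha)$-quantile
is $m+o_p(1)$. Hence
\[
\sqrt n\{U_n(\eta_n)-Q_\tau\}=X+m/\sqrt{\eta_n}+o_p(1),
\]
and success is the event $\{W/f+o_p(1)\le m/\sqrt{\eta_n}\}$.
Lemma~\ref{lem:cal} applies with $G$ the $N(0,\tau(1-\tau)/f^2)$ distribution
function, so $v=z\sqrt{\tau(1-\tau)}/f$. If $\alpha\ne1/2$, then $m\ne0$ and
$(m/v)^2=f/\{\tau(1-\tau)\}$.
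\end{proof}

\subsection{The Two-Sided Interval}\label{sec:p2}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D=\max\{T_U-X_U,\,X_L-T_L\}$. Under $\varphi_n$, the variable
$\sqrt{\eta_n}D$ has distribution function
$H(x)=\Phi(x\sqrt{f_L})\Phi(x\sqrt{f_U})$. As above, its posterior
$(1-\alpha)$-quantile is $m+o_p(1)$, where $H(m)=1-\alpha$. By
Lemma~\ref{lem:post}, the posterior mean $b$ of $T$ is $X+o_p(1)$. For every
value of $T$,
\[
\sqrt n(U^*-Q_U)=\max\{T_U,\;b_L+b_U-T_L\}
\]
differs from $X_U+D$ by at most $|b-X|$. Taking quantiles and then using
$L_n=2\bar\mu-U_n$, we obtain at rate $\eta_n$
\[
\sqrt n(U_n-Q_U)=X_U+\frac m{\sqrt{\eta_n}}+o_p(1),\qquad
\sqrt n(L_n-Q_L)=X_L-\frac m{\sqrt{\eta_n}}+o_p(1).
\]
By (A1), it follows that
\[
\sqrt n\{F(U_n)-F(L_n)-P\}=(f_L+f_U)\frac m{\sqrt{\eta_n}}-(W_U-W_L)+o_p(1).
\]
So quantile-defined and content-defined success are the events
$\{V_n\le m/\sqrt{\eta_n}\}$ with, respectively,
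\[
V_n=\max\Big\{-\frac{W_L}{f_L},\frac{W_U}{f_U}\Big\}+o_p(1)
\qquad\text{and}\qquad
V_n=\frac{W_U-W_L}{f_L+f_U}+o_p(1).
\]
In each case $V_n\Rightarrow V$, with $V$ as in \eqref{eq:V}. The covariance
matrix of $Z$ has determinant $\tau_L(1-\tau_U)P>0$, so the distribution
function $G$ of $V$ is continuous and strictly increasing. Thus
Lemma~\ref{lem:cal} applies, and it remains only to check that $m\ne0$.

If $m=0$, then $v=0$ by that lemma, and so $G(0)=1-\alpha=H(0)=1/4$. But
$G(0)=1/2$ in the content-defined case. In the quantile-defined case
$G(0)=\Pr(Z_L\ge0\ge Z_U)<1/4$, because $Z_L$ and $Z_U$ are positively
correlated. Hence $m\ne0$.
\end{proof}

\end{document}
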